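# On local minimality of simple laminates in relaxed vectorial variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-convex variational problem for vector-valued maps can be relaxed by gradient Young measures. We ask when a simple laminate, i.e., a measure with two rank-one connected atoms, is a strong local minimizer under Dirichlet conditions. The atoms and their positive weights are assumed to depend smoothly on the position. Under a condition on the normal of the layers, the laminate is shown to be a local minimizer with quadratic growth on every compactly contained subdomain if and only if it satisfies the Euler–Lagrange equation, a strengthened quasiconvexity condition and a strengthened Jacobi condition. On a simply connected domain the condition on the normal is automatic if the domain is planar or the normal is real-analytic. For an arbitrary normal, the three conditions are sufficient together with a Riccati inequality, and the first two are sufficient on small balls. No convexity or polyconvexity is assumed. An example shows that the criterion fails for three atoms.

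*Keywords:* Young measures; Laminates; Quasiconvexity; Second order optimality conditions

## Introduction

Variational problems whose integrand is not quasiconvex often have no classical solution, and the oscillations of their minimizing sequences are described by Young measures. The basic example is the simple laminate, a fine mixture of two rank-one connected gradients such as twinned martensite (cf. Ref. [1]). Optimality conditions should decide whether such a measure is at least locally optimal.

For scalar problems, Mach [2] compared the conditions obtained by varying the atoms (cf. Ref. [3]) with the Weierstrass maximum principle (cf. Ref. [4]), and added conditions of the second order. His necessary and sufficient conditions are far apart, and his neighborhoods are not weak* neighborhoods. His sufficient condition also needs an additional hypothesis (Example 14). The vectorial case has a further difficulty. A pointwise maximum principle, even one involving minors (cf. Ref. [5]), is no longer necessary, and quasiconvexity takes its place.

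For classical $C^1$ extremals, Grabovsky and Mengesha [6] proved that strengthened quasiconvexity and a positive second variation imply strong local minimality (see also Refs. [7,8]). Zhang [9] had proved minimality on small domains. These results need a second variation that controls the whole gradient. A laminate never has one, because the relaxed energy is affine in the direction that exchanges the two phases. Algebraic necessary conditions for two coexisting phases are due to Grabovsky and Truskinovsky [10,11]. Ball and James [12] proved local minimality of certain Young measures by a different mechanism, the incompatibility of wells. In one independent variable the question belongs to singular optimal control (cf. Refs. [13,14]). We know of no earlier sufficiency theorem for a microstructure that rests on quasiconvexity and the second variation.

Such a theorem is proved here for smooth simple laminates with positive weights (Theorem 4). Under the condition (4) on the normal, its hypotheses are also necessary for quadratic growth on all compactly contained subdomains (Corollary 5).

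As in Refs. [6,15], a variation is split into a large and a small part. The new difficulty is that the volume fractions of a competitor need not be close to those of the laminate. The energy of the small part is therefore not the second variation, but an indefinite quadratic form with rough coefficients, and such forms can lose coercivity (cf. Ref. [16]). We show that the coefficients are almost layered at every scale, and that quasiconvexity gives coercivity of all such media (Lemma 8). In addition, the normalized variations need not be compact in $L^2$. Their defect measure is treated in Section 4.

## 1. Relaxation of the vectorial problem

Let $U\subset\mathbb R^n$ be a domain, $n\ge2$, $N\ge1$, $p\ge2$, and $\mathbb M:=\mathbb R^{N\times n}$. We assume that $F(x,u,s)/(1+|s|^p)$ is bounded and uniformly continuous when $(x,u)$ ranges over a compact subset of $U\times\mathbb R^N$ and $s$ ranges over $\mathbb M$. Let $\bar u:U\to\mathbb R^N$ be smooth. For a Lipschitz domain $\Omega\Subset U$, the relaxed problem is

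$$\text{minimize }\ \bar\Phi(u,\nu):=\int_\Omega\int_{\mathbb M}F(x,u(x),s)\,\nu_x(ds)\,dx. \tag{1}$$

A pair $(u,\nu)$ with bounded $u$ is *feasible* if there is a sequence $u_i\rightharpoonup u$ in $\bar u+W_0^{1,p}(\Omega;\mathbb R^N)$ whose gradients are $p$-equiintegrable and generate $\nu$. If $\|u-\bar u\|_\infty\le r$, radial truncation allows us to take $\|u_i-\bar u\|_\infty\le2r$. The energies of $u_i$ then converge to $\bar\Phi(u,\nu)$. By Ref. [17], a pair with the right boundary values is feasible if the measures $\nu_x$ have barycentre $\nabla u(x)$ and uniformly bounded supports, each consisting of one matrix or of two rank-one connected matrices.

The candidate is a *smooth simple laminate*

$$\bar\nu_x=\theta_+\delta_{\nabla\bar u+\xi_+}+\theta_-\delta_{\nabla\bar u+\xi_-},\qquad \xi_\pm=\ell_\pm\,a\otimes m,\qquad \ell_\pm=\pm\theta_\mp\ell. \tag{2}$$

Here $\theta_\pm>0$, $\ell>0$, $a\in\mathbb R^N$ and $m\in\mathbb R^n$ are smooth functions on $U$, with $\theta_++\theta_-=|a|=|m|=1$. The integrand is assumed smooth near the points $(x,\bar u,\nabla\bar u+\xi_\pm)$. A superscript $\pm$ means evaluation there. Put

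$$d(x,\xi):=\min_\pm|\xi-\xi_\pm(x)|,\qquad V(t):=\max\{t^2,t^p\}.$$

The *growth constant* $\Gamma(\Omega)$ is the supremum of all $\kappa\in\mathbb R$ for which there are $c,r>0$ such that

$$\bar\Phi(u,\nu)-\bar\Phi(\bar u,\bar\nu)\ge\kappa\|u-\bar u\|_2^2+c\int_\Omega\int_{\mathbb M}V\big(d(x,s-\nabla\bar u)\big)\,\nu_x(ds)\,dx \tag{3}$$

for all feasible pairs with $\|u-\bar u\|_\infty\le r$. If $\Gamma(\Omega)>0$, we call the laminate a *local minimizer with quadratic growth* on $\Omega$. No closeness of $\nu$ to $\bar\nu$ is required.

Vectors orthogonal to $m(x)$ are called *horizontal*, and $\nabla'$ is the horizontal part of the gradient. Let $U_0$ be the set where $m\wedge dm=0$, with $m$ regarded as a 1-form. For $n=3$ this means $m\cdot\operatorname{curl}m=0$. Some statements use the following condition:

$$\text{either }|U_0|=0,\quad\text{or }U_0=U\text{ and no closed curve in }U\text{ is everywhere transversal to }m^\perp. \tag{4}$$

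It holds if $m$ is the direction of a non-vanishing gradient. It also holds if $U$ is simply connected and either $n=2$ or $m$ is real-analytic. This follows from the Poincaré–Bendixson theorem and from Haefliger's theorem that an analytic foliation of codimension one has no null-homotopic closed transversal (cf. Ref. [18]).

## 2. Necessary and sufficient optimality conditions

Put $\bar F:=\sum\theta_\pm F^\pm$ and $\lambda:=\sum\theta_\pm F_s^\pm$. The Euler–Lagrange equation is

$$\operatorname{div}\lambda=\theta_+F_u^++\theta_-F_u^-\quad\text{in }U. \tag{5}$$

The strengthened quasiconvexity condition requires that for each compact subset of $U$ there is $c_0>0$ such that

$$\int_{(0,1)^n}\big[F(x,\bar u(x),\nabla\bar u(x)+\nabla\varphi(y))-\bar F(x)\big]\,dy\ge2c_0\int_{(0,1)^n}V\big(d(x,\nabla\varphi(y))\big)\,dy \tag{6}$$

for all $x$ in this subset and all $\varphi\in W_0^{1,\infty}((0,1)^n;\mathbb R^N)$.

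We often omit the argument $x$. Let

$$T:=\{b\otimes m+a\otimes e;\ b\in\mathbb R^N,\ e\in\mathbb R^n\}.$$

Let $T_0$ be the orthogonal complement of $a\otimes m$ in $T$, and let $\Xi^\perp$ be the component of $\Xi\in\mathbb M$ orthogonal to $T$. For $0<\vartheta<1$, a pair $(\Xi_+,\Xi_-)$ is a *$\vartheta$-splitting* of $\Xi$ if, for some $b,e,\tau$,

$$\Xi_+-\Xi_-=b\otimes m+a\otimes e,\qquad \Xi=\vartheta\Xi_++(1-\vartheta)\Xi_-+\tau\ell\,a\otimes m. \tag{7}$$

Its *associated laminate* has barycentre $\vartheta\xi_++(1-\vartheta)\xi_-+t\Xi$, weights $\vartheta+t\tau$ and $1-\vartheta-t\tau$, and difference of atoms $(\ell a+tb)\otimes(m+te/\ell)$. Its atoms are $\xi_\pm+t\Xi_\pm+O(t^2)$.

**Lemma 1.** *Let (5) and (6) hold. There is a function $G(x,v,\xi)$ which vanishes at $(x,0,\xi_\pm)$ together with its first derivatives, and satisfies*

$$\int_\Omega\big[F(x,\bar u+v,\nabla\bar u+\nabla v)-\bar F\big]\,dx=\int_\Omega G(x,v,\nabla v)\,dx \tag{8}$$

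*for all bounded $v\in W_0^{1,p}(\Omega;\mathbb R^N)$. It differs from $F(x,\bar u+v,\nabla\bar u+\xi)-\bar F$ by a quadratic polynomial in $(v,\xi)$ with smooth coefficients, which for $v=0$ is a linear combination of minors of $\xi$.*

**Proof.** By (6), the energy of the laminate associated with a $\theta_+$-splitting of $0$ is stationary at $t=0$. The splittings with $\tau=0$ show that $J:=(F_s^+-F_s^-)/\ell$ satisfies $Jm=0$ and $J^Ta=0$. The splitting $\Xi_\pm=-\ell a\otimes m$ gives $F^+-F^-=\ell\,\lambda:a\otimes m$. These are the known jump relations (cf. Ref. [10]). Thus $F_s^\pm=\lambda+\ell_\pm J$ and $F^\pm=\bar F+\lambda:\xi_\pm$.

The form $\mathcal N(\xi):=(a\cdot\xi m)(J:\xi)-\xi^Ta\cdot J^T\xi m$ is a combination of $2\times2$ minors, and $\mathcal N(\xi_\pm+\Xi)=\ell_\pm J:\Xi+\mathcal N(\Xi)$. Integration by parts gives $\int\mathcal N(\nabla v)=\int v\cdot\mathcal C\nabla v$ with a smooth field of linear maps $\mathcal C$. Hence (8) holds for

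$$G_1:=F(x,\bar u+v,\nabla\bar u+\xi)-\bar F-\lambda:\xi-v\cdot\operatorname{div}\lambda-\mathcal N(\xi)+v\cdot\mathcal C\xi .$$

Both $G_1$ and $\partial_\xi G_1$ vanish at $(x,0,\xi_\pm)$. By (5), $\partial_vG_1=\ell_\pm b_0$ there for some smooth $b_0$. Choose a smooth symmetric matrix $S$ with $Sa=b_0$, and subtract from $G_1$ the integrand that represents $\operatorname{div}(\frac12(Sv\cdot v)m)$. This last step is an analogue of Goh's transformation [13]. □

Let $q_\pm(x;w,\Xi)$ be the quadratic term of the Taylor expansion of $G(x,w,\xi_\pm+\Xi)$. On a fixed compact set, with $c_0$ from (6), put

$$E(x,\xi):=G(x,0,\xi)-c_0V(d(x,\xi)),\qquad L_\pm(\Xi):=q_\pm(0,\Xi)-c_0|\Xi|^2 .$$

Then $|E|\le CV(d)$, and $L_\pm$ is the quadratic term of $E$ at $\xi_\pm$. Let $E^{qc}(x,\xi)$ be the infimum of $\int_{(0,1)^n}E(x,\xi+\nabla\varphi)$ over $\varphi\in W_0^{1,\infty}$. As a function of $\xi$ it is either identically $-\infty$ or finite and quasiconvex (cf. Ref. [17]).

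**Lemma 2.** *Let (5) and (6) hold.*

(i) *$E^{qc}$ vanishes on the segment $[\xi_-,\xi_+]$, and $E^{qc}(\xi)\le CV(\operatorname{dist}(\xi,[\xi_-,\xi_+]))$.*

(ii) *$L_\pm(\Xi)\ge c_0|\Xi|^2$ for $\Xi\in T$.*

(iii) *For $\pi\in T_0$, $\zeta\perp T$ and $0\le\vartheta\le1$ put*

$$h_\pm(\pi,\zeta):=\max_{\eta\in T}\{2\pi:\eta-L_\pm(\eta+\zeta)\},\qquad h_\vartheta:=\vartheta h_++(1-\vartheta)h_-,$$

$$L_\vartheta(\Xi):=\max_{\pi\in T_0}\{2\pi:\Xi-h_\vartheta(\pi,\Xi^\perp)\}. \tag{9}$$

*Then, for fixed $x$, every measurable $\vartheta:\mathbb R\to[0,1]$ and every $w\in H^1(\mathbb R^n;\mathbb R^N)$ satisfy*

$$\int_{\mathbb R^n}L_{\vartheta(y\cdot m)}(\nabla w(y))\,dy\ge0. \tag{10}$$

**Proof.** (i) We have $E^{qc}(0)\ge0$ and $E^{qc}(\xi_\pm)\le0$. As $E^{qc}$ is convex on the segment and $0$ is an interior point, it vanishes there. For $\xi$ on the segment, rank-one convexity gives $E^{qc}(\xi+\Xi)\le\max_\pm E(\xi_\pm+\Xi)\le CV(|\Xi|)$.

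(ii) Assertion (i) also holds for $E-c_0V(d)$. For $\Xi\in T$, test it with the laminate associated with the $\vartheta$-splitting $((1-\vartheta)\Xi,-\vartheta\Xi)$ of $0$. This gives $(1-\vartheta)L_+(\Xi)+\vartheta L_-(\Xi)\ge c_0|\Xi|^2$. Let $\vartheta\to0$ and $\vartheta\to1$.

(iii) By (ii), the forms $h_\pm$ are well defined and positive definite in $\pi$. The maximum in (9) is therefore attained at $\pi=\mathcal L(\vartheta)\Xi$, where the linear map $\mathcal L(\vartheta)$ is smooth in $\vartheta\in[0,1]$. For $0<\vartheta<1$, Lagrange duality shows that $L_\vartheta(\Xi)$ is the minimum of $\vartheta L_+(\Xi_+)+(1-\vartheta)L_-(\Xi_-)$ over all $\vartheta$-splittings.

It suffices to treat $w\in C_c^\infty$ and $\vartheta$ bounded away from $0$ and $1$. Take a cube containing the support of $w$, with a face normal to $m$. On it, the field $\vartheta\xi_++(1-\vartheta)\xi_-+t\nabla w$ is a point of the segment plus a periodic gradient. So the integral of $E^{qc}$ along this field is non-negative. The associated laminates bound this integral from above by $t^2\int L_\vartheta(\nabla w)+O(t^3)$. □

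Note that $L_1\le L_+$ and $L_0\le L_-$, and that $L_\vartheta(\Xi)$ does not change when a multiple of $a\otimes m$ is added to $\Xi$.

Let $q(x;w,\Xi)$ be the minimum of $\sum\theta_\pm q_\pm(x;w,\Xi_\pm)$ over all $\theta_+$-splittings of $\Xi$. It is a quadratic form with smooth coefficients. The *second variation* and the *Jacobi constant* are

$$Q(w):=\int q(x;w,\nabla w)\,dx,\qquad\Lambda(\Omega):=\inf\{Q(w);\ w\in C_c^\infty(\Omega;\mathbb R^N),\ \|w\|_2=1\}. \tag{11}$$

For horizontal $P$ put

$$\mathcal R_\pm(x,P):=\max_{S\in T}\{2a\cdot SP-q_\pm(x;a,\nabla a+S)\},\qquad\mathcal R:=\theta_+\mathcal R_++\theta_-\mathcal R_-. \tag{12}$$

**Theorem 3.** *If $\Gamma(\Omega)>-\infty$ for all $\Omega\Subset U$, then (5) and (6) hold. If (5) and (6) hold, then $\Gamma(\Omega)\le\Lambda(\Omega)$.*

**Proof.** Taking $u=\bar u+tw$ and shifting both atoms by $t\nabla w$ gives (5). Next take $u=\bar u+t\varphi((x-x_0)/t)$ and $\nu=\delta_{\nabla u}$ on $x_0+(0,t)^n$, and keep $(\bar u,\bar\nu)$ elsewhere. Dividing (3) by $t^n$ and letting $t\to0$ gives (6). Finally, take $u=\bar u+tw$ with the laminates associated with the optimal splittings of $\nabla w$, translated by $\nabla\bar u$. Since (8) passes to feasible pairs, the energy increment is $t^2Q(w)+O(t^3)$. □

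The main result is the converse.

**Theorem 4.** *Let the smooth simple laminate (2) satisfy (5) and (6), and let $\Omega\Subset\Omega'\Subset U$.*

(i) *If (4) holds, then $\Lambda(\Omega')\le\Gamma(\Omega)\le\Lambda(\Omega)$.*

(ii) *Without (4), $\Gamma(\Omega)\ge\min\{\Lambda(\Omega'),\kappa_0\}$ whenever a smooth horizontal field $P$ satisfies $\operatorname{div}P+\mathcal R(x,P)\le-\kappa_0$ on $U_0\cap\overline\Omega$.*

(iii) *Without (4), every point of $U$ is the centre of a ball on which the laminate is a local minimizer with quadratic growth.*

Theorems 3 and 4 give conditions with no gap.

**Corollary 5.** *Let (4) hold. The laminate (2) is a local minimizer with quadratic growth on every $\Omega\Subset U$ if and only if (5) and (6) hold and $\Lambda(\Omega)>0$ for every $\Omega\Subset U$.*

If (4)–(6) hold and $\Omega_t\Subset\Omega_{t'}$ for $t<t'$, then monotonicity of $\Lambda$ gives $\Gamma(\Omega_t)=\Lambda(\Omega_t)$ for all but countably many $t$. We do not know whether (4) can be omitted from Corollary 5.

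## 3. Lower bounds implied by quasiconvexity

In Sections 3 and 4 we assume (5) and (6). All constants refer to the compact set $\overline{\Omega'}$, and $\|\cdot\|$ is the $L^2$ norm.

Let $v\in W_0^{1,p}(\Omega;\mathbb R^N)$ and $\|v\|_\infty\le1$. Put $d_v:=d(x,\nabla v)$ and $E_v:=E(x,\nabla v)$ in $\Omega$, and extend $v$, $d_v$ and $E_v$ by zero. There is a modulus of continuity $\omega(r)\ge r$ such that

$$\begin{aligned}G(x,v,\nabla v)&\ge E_v+c_0V(d_v)-\omega(\|v\|_\infty)(1+V(d_v))&&\text{in }\Omega,\\ E^{qc}(x_0,\nabla v)&\le E_v+\omega(r)(1+V(d_v))&&\text{for }|x-x_0|\le nr.\end{aligned} \tag{13}$$

The first lemma uses De Giorgi's averaging of cut-off functions.

**Lemma 6.** *Let $K\subset\Omega'$ be a cube with centre $x_0$ and side $r\le1$. Let $0\le\psi\le1$ be supported in $K$, with $|\nabla\psi|\le C/r$. Let*

$$f=v-a(x_0)\gamma(x\cdot m(x_0))-b,\qquad \ell_-(x_0)\le\gamma'\le\ell_+(x_0),\quad b\in\mathbb R^N .$$

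*Then for every integer $M\ge1$*

$$\int\psi E_v\ge-C\int_K\big[M^{-1}V(d_v)+\omega(r)(1+V(d_v))+M^pV(|f|/r)\big]. \tag{14}$$

**Proof.** Freeze all data at $x_0$. The distance $D$ of $\nabla v$ from the segment satisfies $D\le d_v+Cr$. For $i=1,\dots,M$ let $\eta_i:=\min\{1,(M\psi-i+1)_+\}$. As in the proof of (10),

$$\int E^{qc}\big(\gamma'a\otimes m+\nabla(\eta_if)\big)\ge0 .$$

The argument lies on the segment where $M\psi\le i-1$, and equals $\nabla v$ where $M\psi\ge i$. In between, its distance from the segment is at most $D+CM|f|/r$. Apply Lemma 2(i) and (13), and average over $i$. This gives (14) with $\lfloor M\psi\rfloor/M$ in place of $\psi$. The difference is controlled by $|E_v|\le CV(d_v)$. □

A sequence $v_j\in W_0^{1,p}(\Omega;\mathbb R^N)$ is called *small* if $\|v_j\|_\infty\to0$ and, with $d_j:=d_{v_j}$,

$$t_j^2:=\|v_j\|^2+\int V(d_j)\to0 .$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator.

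**Lemma 7.** *Let $v_j$ be small. Along a subsequence there are $\delta_j\to0$ with $t_j+\|v_j\|_\infty=o(\delta_j^2)$ such that the sets $B_j:=\{\mathcal MV(d_j)>\delta_j^2\}$ satisfy $|B_j|\le Ct_j^2/\delta_j^2$ and*

$$\lim_{\sigma\to0}\limsup_j\ t_j^{-2}\int_{B_j\cap\{d_j\le\sigma\}}d_j^2=0, \tag{15}$$

$$\int_{B_j\cap\Omega}G(x,v_j,\nabla v_j)\ge c_0\int_{B_j}V(d_j)-o(t_j^2). \tag{16}$$

**Proof.** By Helly's theorem, the monotone functions $e_j(\sigma):=t_j^{-2}\int_{\{d_j>\sigma\}}V(d_j)$ converge along a subsequence to some $e(\sigma)$. Let $\delta_j\to0$ so slowly that

$$e_j(\delta_j^2)\to e(0+),\qquad\omega(\|v_j\|_\infty)+\omega(t_j^{1/n})=o(\delta_j^2).$$

The bound on $|B_j|$ is the maximal inequality. The integral in (15) is at most $\delta_j^4|B_j|+t_j^2(e_j(\delta_j^2)-e_j(\sigma))$, which proves (15).

For large $j$ we have $B_j\subset\Omega'$. Take a Whitney covering of $B_j$ by balls and a subordinate partition of unity $\psi_l$. Around each ball circumscribe a cube $K_l$ with a face normal to the value of $m$ at its centre. The covering can be chosen so that the cubes lie in $B_j$, have bounded overlap, and have sides $r_l$ comparable to their distance from $\partial B_j$. Then $r_l\le t_j^{1/n}$, and the mean of $V(d_j)$ over $K_l$ is at most $C\delta_j^2$.

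By (13) and (14), summed over $l$ with arbitrary $M$, it remains to choose the functions $f=f_l$ so that $\sum_l\int_{K_l}V(|f_l|/r_l)=o(t_j^2)$.

Rescale $K_l$ to the unit cube, keeping gradients unchanged, and use coordinates $(y,z)$ with $z$ along $m$. Let $s(y,z)\,a\otimes m$ be the point of the frozen segment nearest to $\nabla v_j$, and let $D$ be the distance. Put $\gamma'(z):=\int s(y,z)\,dy$, and choose $b$ so that $f$ has mean zero. The potential estimate on horizontal slices and integration in $z$ give

$$|f(y,z)|\le C\int|y-y'|^{2-n}D(y',z)\,dy'+C\int D .$$

The operator on the right is bounded on $L^1$ and on $L^2$.

Fix $0<\tau<\sigma<1$. We have $D\le D_1+D_2$, where $D_1:=d_j1_{\{d_j>\sigma\}}$ and $D_2:=d_j1_{\{d_j\le\sigma\}}+Cr_l$. Since $\|D_1\|_1\le C\delta_j^2/\sigma$,

$$\int\min\{|f|,\tau\}^2\le C\tau\delta_j^2/\sigma+C\|D_2\|^2 .$$

The set $O:=\{|f|>\tau\}$ has measure at most $C\delta_j^2/\tau^2$, and $|\nabla f|\le C+D$. For large $j$ the Sobolev inequality yields

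$$\int V((|f|-\tau)_+)\le C|O|^{2/n}\int_O(1+V(D))\le C(\delta_j/\tau)^{2+4/n}.$$

Scale back and sum, using $\delta_j^2\sum|K_l|\le Ct_j^2$. We obtain

$$\sum_l\int_{K_l}V(|f_l|/r_l)\le C\big(\tau/\sigma+o(1)\big)t_j^2+C\int_{B_j\cap\{d_j\le\sigma\}}d_j^2 .$$

Divide by $t_j^2$ and let $j\to\infty$, then $\tau\to0$, then $\sigma\to0$. □

The next lemma extends (10) to media that are only almost layered. Freeze the data at a point and choose coordinates $(y,z)$ with $m=e_n$. Frequencies are written $k=(k',k_n)$. A function $\vartheta:\mathbb R^n\to[0,1]$ is called *$\delta$-layered* if $\|\nabla\beta-\vartheta e_n\|_\infty\le\delta$ for some Lipschitz function $\beta$. This property is invariant under dilations. Put

$$\mathcal V_1(k):=\mathbb C^N\otimes k+\mathbb C\,a\otimes m,\qquad\mathcal V_2(k):=\mathbb C^N\otimes k+a\otimes\mathbb C^n .$$

**Lemma 8.** *For every $\varepsilon>0$ there are $A,\delta>0$ with the following property. Let $\vartheta$ be $\delta$-layered. Let $\Theta\in L^2(\mathbb R^n;\mathbb M)$ satisfy $\hat\Theta(k)\in\mathcal V_2(k)$ for a.a. $k$, and $\hat\Theta(k)\in\mathcal V_1(k)$ for a.a. $k$ with $|k_n|\le A|k'|$. Then*

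$$\int L_\vartheta(\Theta)\ge-\varepsilon\|\Theta\|^2 .$$

**Proof.** For every $T_0$-valued $\pi\in L^2$, formula (9) gives

$$\int L_\vartheta(\Theta)\ge\mathcal J(\pi,\Theta):=\int\big[2\pi:\Theta-h_\vartheta(\pi,\Theta^\perp)\big].$$

The advantage of $\mathcal J$ is that it is affine in $\vartheta$. Let $\mathfrak h$ be the symmetric bilinear form of $h_+-h_-$. Constants $C$ without a subscript do not depend on the parameters chosen below.

*Step 1: one band of frequencies.* Let $A_0,R\ge1$ be given. Suppose that $\hat\Theta\in\mathcal V_1$ is supported in $\{1\le|k'|\le R,\ |k_n|\le A_0|k'|\}$, and that $\|\Theta\|=1$. We claim that there are $A_1\ge2A_0R$ and $\delta>0$, independent of $\Theta$ and $\vartheta$, and a field $\pi$ such that

$$\|\pi\|\le C,\qquad\mathcal J(\pi,\Theta)\ge-C\varepsilon,\qquad\operatorname{supp}\hat\pi\subset\{\tfrac12\le|k'|\le2R,\ |k_n|\le\tfrac12A_1\}.$$

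Let a bar denote averaging over the cubes of a grid of mesh $\sigma\le1$. Fix $\sigma$, depending on $A_0R$ and $\varepsilon$, so that $\|\Theta-\bar\Theta\|\le\varepsilon$. On each cube, $\bar\vartheta$ is within $\delta$ of the difference quotient of the means of $\beta$ over the top and bottom faces. Since $|\nabla_y\beta|\le\delta$,

$$|\bar\vartheta(y,z)-\bar\vartheta(y',z)|\le C\delta(1+|y-y'|/\sigma). \tag{17}$$

Put $\pi^0:=\mathcal L(\bar\vartheta)\Theta$ and $Z^0:=(\pi^0,\Theta^\perp)$. Then

$$\mathcal J(\pi^0,\Theta)=\int L_{\bar\vartheta}(\Theta)-\int(\vartheta-\bar\vartheta)\,\mathfrak h(Z^0,Z^0).$$

The last integral is $O(\varepsilon)$, because $Z^0$ is within $C\varepsilon$ in $L^2$ of a function constant on the cubes.

Modulo multiples of $a\otimes m$ we have $\Theta=\nabla w$, with $w\in H^1$ and $\|w\|\le C$. Let $\psi(y)$ be a cut-off function of width $H\ge1$, with $\int\psi^2dy=1$ and $\int|\nabla\psi|^2dy\le CH^{-2}$. Apply (10) to $\psi(y-y_0)w$ with the coefficient $\bar\vartheta(y_0,z)$, and integrate over $y_0$. By (17),

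$$\int L_{\bar\vartheta}(\Theta)\ge-C(H^{-1}+\delta H/\sigma).$$

Let $\Pi$ be a smooth multiplier in $k'$, equal to $1$ for $1\le|k'|\le R$ and supported in $\frac12\le|k'|\le2R$. As $\Pi\Theta=\Theta$, the difference $\Pi\pi^0-\pi^0$ is the commutator of $\Pi$ and $\mathcal L(\bar\vartheta)$ applied to $\Theta$. By (17) and Young's inequality, its norm is at most $C_R\delta/\sigma$. Moreover, a function constant on the cubes has at most the fraction $C/(\sigma A_1)$ of its squared norm in $|k_n|>A_1/2$.

Choose $A_1$ and $H$ large, and then $\delta$ small. The restriction of $\hat\pi^0$ to the required set defines a field $\pi$ with $\|\pi-\pi^0\|\le C\varepsilon$. This proves the claim.

*Step 2: a cone of frequencies.* Let $\hat\Theta\in\mathcal V_1$ be supported in $\{|k_n|\le A_0|k'|\}$, with $\|\Theta\|=1$. We claim the same conclusion with $\operatorname{supp}\hat\pi\subset\{|k_n|\le A_1|k'|\}$.

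Fix an integer $M\ge\varepsilon^{-2}$. Among the shells $64^l\le|k'|<64^{l+1}$, discard those in a suitable residue class of $l$ modulo $M$, and those with very large $|l|$. This changes $\Theta$ by at most $2\varepsilon$. We may thus assume that $\Theta=\sum\Theta_i$ is a finite sum, where $\hat\Theta_i$ is supported in $r_i\le|k'|\le Rr_i$, with $R=64^{M-1}$ and $r_{i+1}=64Rr_i$.

Step 1, rescaled, gives fields $\pi_i$. Put $\pi:=\sum\pi_i$, $Z_i:=(\pi_i,\Theta_i^\perp)$, $Z:=\sum Z_i$ and $Z_{<i}:=\sum_{l<i}Z_l$. The spectra of the $Z_i$ are disjoint, so

$$\mathcal J(\pi,\Theta)=\sum_i\mathcal J(\pi_i,\Theta_i)-2\int\vartheta\sum_i\mathfrak h(Z_i,Z_{<i}).$$

The function $2\sum\mathfrak h(Z_i,Z_{<i})=\mathfrak h(Z,Z)-\sum\mathfrak h(Z_i,Z_i)$ has $L^1$ norm at most $C$. Hence $\vartheta$ can be replaced in the last integral by $\partial_z\beta$, with an error $C\delta$.

The horizontal spectrum of $\mathfrak h(Z_i,Z_{<i})$ lies in $r_i/4\le|k'|\le4Rr_i$. Let $\Delta_i$ be the dilates of one smooth radial multiplier, compactly supported away from $0$, that equal $1$ on these annuli. Integration by parts turns the integral into

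$$-\sum_i\int\Delta_i\beta\,\big[\mathfrak h(\partial_zZ_i,Z_{<i})+\mathfrak h(Z_i,\partial_zZ_{<i})\big].$$

Here $\|\partial_zZ_i\|\le CA_1r_i\|Z_i\|$. Also $r_i\Delta_i\beta=\Psi_i*\nabla_y\beta$, where the $\Psi_i$ are $L^1$-normalized dilates of a Schwartz function of $y$ with mean zero. So the second terms sum to at most

$$C_RA_1\delta\sum_{l<i}\frac{r_l}{r_i}\|Z_i\|\|Z_l\|\le C_RA_1\delta .$$

For the first terms write $Z_{<i}=\Pi_iZ$, where the $\Pi_i$ are the corresponding dilates of a smooth low-pass multiplier in $k'$. Carleson's inequality (cf. Ref. [19, Chapters II and IV]) states that

$$\sum_i\int|\Psi_i*g|^2|\Pi_if|^2\,dy\le C_R\|g\|_\infty^2\int|f|^2\,dy .$$

Apply it for each $z$ with $g=\nabla_y\beta$ and $f=Z$. By the Cauchy–Schwarz inequality, the first terms also sum to at most $C_RA_1\delta$. Decreasing $\delta$ proves the claim.

*Step 3: the general case.* Let $\|\Theta\|=1$. Put $A^0:=M$, and let $A^{i+1}$ be the number $A_1$ given by Step 2 for $A_0=A^i$. Take $A:=A^M$ and the least of the corresponding numbers $\delta$.

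For some $i<M$, the part of $\Theta$ with $A^i<|k_n|/|k'|\le A^{i+1}$ has norm at most $\varepsilon$. Let $\Theta^1$ and $\Theta^2$ be the parts with the smaller and the larger ratios. Elements $\Xi$ of $\mathcal V_2(k)$ satisfy $|\Xi^\perp|\le|\Xi||k'|/|k|$, so $\|(\Theta^2)^\perp\|\le\varepsilon$. The field $\pi$ given by Step 2 for $\Theta^1$ is orthogonal to $\Theta^2$. Therefore $\mathcal J(\pi,\Theta)\ge\mathcal J(\pi,\Theta^1)-C\varepsilon\ge-C\varepsilon$. □

To unfreeze the coefficients we use H-measures (cf. Refs. [20,21]). Let $f_j\rightharpoonup0$ in $L^2$, with supports in a fixed compact subset of $\Omega'$. Along a subsequence there is a non-negative Hermitian matrix-valued measure $\mu$ on $\Omega'\times S^{n-1}$ such that

$$\int\widehat{\varphi_1f_j}\otimes\overline{\widehat{\varphi_2f_j}}\ \psi(k/|k|)\,dk\to\int\varphi_1\overline{\varphi_2}\,\psi\,d\mu$$

for continuous $\varphi_1,\varphi_2,\psi$. The localization principle says that $(\sum k_lC_l)\mu=0$ if the matrices $C_l(x)$ are continuous and $\sum\partial_l(C_lf_j)\to0$ in $H^{-1}$.

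Call a weakly null sequence *characteristic* if all its H-measures are carried by $\Sigma:=\{(x,\pm m(x))\}$. Call a weakly null $\mathbb M$-valued sequence *admissible* if the density of each of its H-measures has its range in $\mathcal V_2(x,k)$, and in $\mathcal V_1(x,k)$ off $\Sigma$. On $\Sigma$, the space $\mathcal V_2$ is the complexification of $T$. We use three facts.

(H1) The admissible sequences form a vector space, which contains all $T$-valued characteristic sequences.

(H2) If $f_j$ is characteristic and $\Theta_j$ is admissible, then $f_j\Theta_j^\perp\to0$ weakly* as measures.

(H3) A weakly null scalar sequence $f_j$ is characteristic if $\nabla'f_j$ is bounded in $L^2$. It is characteristic if and only if $f_jm-\nabla\varphi_j\to0$ and $\varphi_j\to0$ in $L^2$, for some $\varphi_j\in H^1$ with compact supports in $\Omega'$.

The first two follow from the Cauchy–Schwarz inequality for a joint H-measure. In (H2) the diagonal blocks are mutually singular, because the H-measure of $\Theta_j^\perp$ does not charge $\Sigma$. The sufficient conditions in (H3) follow from the localization principle. Conversely, if $f_j$ is characteristic, the solenoidal part of $f_jm$ tends to zero in $L^2$. The potential of the remaining part can be normalized and cut off by Rellich's theorem.

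For a small sequence, let $\chi_j^\pm$ be the indicator of the part of $\Omega$ where $\xi_\pm$ is the atom nearest to $\nabla v_j$, with ties assigned to $+$. Put $\ell_j:=\sum\chi_j^\pm\ell_\pm$. Then $\chi_j^\pm=\theta_\pm\pm\ell_j/\ell$ in $\Omega$, and $|\nabla v_j-\ell_ja\otimes m|=d_j$ everywhere.

**Lemma 9.** *Let $v_j$ and $B_j$ be as in Lemma 7. Let $\Theta_j$ be admissible and vanish outside $\Omega$, and let $\int_{B_j}|\Theta_j|^2\to0$. Then*

$$\liminf_j\int\sum_\pm\chi_j^\pm L_\pm(x;\Theta_j)\ge0 .$$

**Proof.** Pass to a subsequence that attains the lower limit and has an H-measure. Put $\vartheta_j:=\theta_++\ell_j/\ell$. The integrand is at least $L_{\vartheta_j}(x;\Theta_j)$. Fix $\varepsilon>0$ and $x_0\in\overline\Omega$. Take $A$, $\delta$ and the coordinates from Lemma 8 at $x_0$, and let $B:=B(x_0,r)$ with $r$ small.

First we show that, for large $j$, $\vartheta_j$ agrees a.e. on $B\setminus B_j$ with a $\delta$-layered function. The argument is a one-sided version of Lipschitz truncation (cf. Ref. [22]). The function $\beta_j:=\theta_+(x_0)z+a(x_0)\cdot v_j/\ell(x_0)$ satisfies $|\nabla\beta_j-\vartheta_je_n|\le C(r+d_j)$ on $B(x_0,5r)$.

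Let $x,x'\in B\setminus B_j$ be Lebesgue points of $\beta_j$, and let $0<\tau<1$. We have $\mathcal Md_j\le\delta_j$ at both points. So $\beta_j$ differs there by at most $C\tau|x-x'|$ from its means over the balls of radius $\tau|x-x'|$. Moving one ball to the other along the segment gives

$$\beta_j(x)-\beta_j(x')\le(z-z')_++C(\tau+r+\tau^{-n}\delta_j)|x-x'|\le(z-z')_++\delta|x-x'|,$$

if $\tau$ and $r$ are small and $j$ is large. The right-hand side is the support function of the $\delta$-neighborhood of $[0,1]e_n$, evaluated at $x-x'$. McShane's formula therefore extends $\beta_j$ from these points to a function on $\mathbb R^n$ whose gradient lies in this neighborhood. The two gradients agree a.e. on $B\setminus B_j$, which proves the assertion.

Next let $\mathsf P_i(k)$ be the orthogonal projection onto $\mathcal V_i(x_0,k)^\perp$. Let $0\le\varphi\le1$ be continuous on $S^{n-1}$, equal to $1$ for $|k_n|\le A|k'|$ and to $0$ near $\pm e_n$. The symbol $\varphi\mathsf P_1+(1-\varphi)\mathsf P_2$ is continuous. Its quadratic form bounds the squared distance from the fields allowed in Lemma 8.

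The spaces $\mathcal V_2$, and $\mathcal V_1$ off $\Sigma$, depend continuously on $(x,k)$. Hence, for small $r$ and $\psi\in C_c(B)$, admissibility implies that the distance of $\psi\Theta_j$ from the allowed fields is at most $\varepsilon\|\psi\Theta_j\|+o(1)$. Lemma 8 and the continuity of $L_\vartheta$ in $x$ now give

$$\liminf_j\int\psi^2L_{\vartheta_j}(x;\Theta_j)\ge-C\varepsilon\lim_j\|\psi\Theta_j\|^2,$$

with $C$ independent of $x_0$. Sum over a finite family with $\sum\psi^2=1$ on $\overline\Omega$, and let $\varepsilon\to0$. □

## 4. Proof of the sufficient conditions

Let $\mathcal W$ be the space of functions $w=\alpha a+\phi$, where $\alpha$ and $\phi$ have compact supports in $\Omega'$, $\alpha,\nabla'\alpha\in L^2$ and $\phi\in H^1$. The form $q$ ignores multiples of $a\otimes m$. Thus $Q$ extends to $\mathcal W$ if $\nabla w$ is replaced by $\alpha\nabla a+a\otimes\nabla'\alpha+\nabla\phi$. By Friedrichs' lemma, mollifications of $\alpha$ converge in $L^2$ together with their horizontal gradients. Hence $Q(w)\ge\kappa\|w\|^2$ on $\mathcal W$ for every real $\kappa\le\Lambda(\Omega')$.

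For a finite measure $\rho\ge0$ on $\overline\Omega$ put

$$I(\rho):=\sup\Big\{-\int\big[\operatorname{div}P+\mathcal R(x,P)\big]\,d\rho;\ P\text{ smooth and horizontal}\Big\}.$$

**Lemma 10.** *Let $v_j$ be small and $w_j:=v_j/t_j$. Along a subsequence, $w_j\rightharpoonup w\in\mathcal W$ in $L^2$, the measures $|w_j-w|^2dx$ converge weakly\* to a measure $\rho$ carried by $U_0\cap\overline\Omega$, and*

$$\liminf_j\ t_j^{-2}\int_\Omega G(x,v_j,\nabla v_j)\ge Q(w)+I(\rho).$$

*If $w=0$ and $\rho=0$, the lower limit is at least $c_0$.*

**Proof.** Write $\nabla v_j=\ell_ja\otimes m+t_j\Xi_j$ and $w_j=\alpha_ja+\phi_j$ with $\phi_j\perp a$. Put $g_j:=\Xi_j^Ta+(\nabla a)^T\phi_j$. Then

$$\nabla\alpha_j=t_j^{-1}\ell_jm+g_j,\qquad\Xi_j=\alpha_j\nabla a+\nabla\phi_j+a\otimes g_j. \tag{18}$$

The sequences $\alpha_j,g_j,\Xi_j$ are bounded in $L^2$, and $\phi_j$ is bounded in $H^1$. Pass to weak limits $\alpha,g,\Xi,\phi$, and put $\alpha_j':=\alpha_j-\alpha$, $g_j':=g_j-g$. Then $w=\alpha a+\phi\in\mathcal W$, $\phi_j\to\phi$ in $L^2$, and $\rho=\lim(\alpha_j')^2dx$.

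The horizontal gradient of $\alpha_j'$ is the horizontal part of $g_j'$. So $\alpha_j'$ is characteristic. Outside $U_0$, the horizontal fields and their commutators span $\mathbb R^n$. Hörmander's estimate [23] then bounds $\alpha_j'$ locally in some $H^\sigma$, $\sigma>0$. Hence $\rho$ is carried by $U_0$.

Take $B_j$ from Lemma 7 and put $\tilde\Xi_j:=\Xi_j1_{\Omega\setminus B_j}$. We have $|B_j|\to0$ and $\int_{B_j}|w_j|^2\le C\|v_j\|_\infty^2/\delta_j^2\to0$. Outside $B_j$ we have $d_j\le\delta_j$. Taylor's formula and (16) give

$$t_j^{-2}\int_\Omega G\ge\int\sum_\pm\chi_j^\pm q_\pm(w_j,\tilde\Xi_j)+c_0t_j^{-2}\int_{B_j}V(d_j)-o(1). \tag{19}$$

*Step 1: the phases do not correlate with $\alpha_j$.* By (18), for $i=0,1,2$,

$$\ell_j\alpha_j^i\,m=\nabla\frac{t_j\alpha_j^{i+1}}{i+1}-t_j\alpha_j^ig_j .$$

Recall that $\|t_j\alpha_j\|_\infty\to0$. By (H3), $\ell_j$ and $\ell_j\alpha_j$ are weakly null and characteristic. Also $\ell_j\alpha_j^2\to0$ weakly* as measures. Approximating $\alpha$ in $L^2$ by continuous functions, we conclude that $\ell_j\alpha_j'$ is characteristic. Consequently

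$$\chi_j^\pm\alpha_j'\ \text{ is characteristic},\qquad\chi_j^\pm(\alpha_j')^2dx\to\theta_\pm\rho. \tag{20}$$

*Step 2: the sequence $\tilde\Xi_j-\Xi-\alpha_j'\nabla a$ is admissible.* We first prove this with $\Xi_j$ in place of $\tilde\Xi_j$. By (18), that sequence equals $\nabla(\phi_j-\phi)+a\otimes g_j'$. The first term is admissible, and the second takes values in $\mathcal V_2$.

For smooth horizontal fields $X,Y$, the distribution

$$\operatorname{div}\big((Y\cdot g_j')X-(X\cdot g_j')Y-\alpha_j'[X,Y]\big)$$

is bounded in $L^2$. Apply the localization principle to $(g_j',\alpha_j')$, whose last component has no mass off $\Sigma$. Off $\Sigma$, every vector $\gamma$ in the range of the H-measure of $g_j'$ therefore satisfies $(X\cdot k)(Y\cdot\gamma)=(Y\cdot k)(X\cdot\gamma)$. Thus $\gamma\in\operatorname{span}\{k,m\}$ and $a\otimes\gamma\in\mathcal V_1$, as required.

It remains to remove $\Xi_j1_{B_j}$, which is weakly null. The sequence $\tilde\Xi_j-\alpha_j\nabla a$ is bounded in $L^2$, and pointwise by $C\delta_j/t_j$. Hence

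$$\|\tilde\Xi_j-\alpha_j\nabla a\|_4\,\|\Xi_j1_{\{d_j>\sigma\}}\|_{4/3}\le C(\delta_j/t_j)^{1/2}(t_j/\sigma)^{1/2}\to0 .$$

Smooth multipliers of degree zero are bounded on $L^4$. Together with (15), this shows that the mixed H-measure of $\tilde\Xi_j-\Xi-\alpha_j'\nabla a$ and $\Xi_j1_{B_j}$ vanishes. So their non-negative H-measures add up to that of an admissible sequence, and each inherits the condition on the range.

*Step 3: separation of the weak limit.* Along a subsequence, $\chi_j^\pm\tilde\Xi_j\rightharpoonup\theta_\pm\Xi_\pm$. Then

$$\sum\theta_\pm\Xi_\pm=\Xi,\qquad(\ell_j/\ell)\tilde\Xi_j\rightharpoonup\theta_+\theta_-(\Xi_+-\Xi_-).$$

By Steps 1 and 2 and (H2), the last limit takes values in $T$. So $(\Xi_+,\Xi_-)$ is a $\theta_+$-splitting of $\Xi$. By (H1), the sequence

$$\Theta_j:=\tilde\Xi_j-\sum_\pm\chi_j^\pm\Xi_\pm-\alpha_j'\nabla a=\tilde\Xi_j-\Xi-\alpha_j'\nabla a-\frac{\ell_j}\ell(\Xi_+-\Xi_-)$$

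is admissible, and $\int_{B_j}|\Theta_j|^2\to0$. Both $\chi_j^\pm\Theta_j$ and $\chi_j^\pm\alpha_j'$ are weakly null. Therefore

$$\int\sum\chi_j^\pm q_\pm(w_j,\tilde\Xi_j)=\int\sum\theta_\pm q_\pm(w,\Xi_\pm)+\int\sum\chi_j^\pm q_\pm(\alpha_j'a,\alpha_j'\nabla a+\Theta_j)+o(1). \tag{21}$$

The first term on the right is at least $Q(w)$.

*Step 4: the defect.* Let $P$ be smooth and horizontal. We have

$$g_j'-\Theta_j^Ta=\Big(\Xi_j1_{B_j}+\frac{\ell_j}\ell(\Xi_+-\Xi_-)\Big)^Ta+(\nabla a)^T(\phi_j-\phi).$$

The integral of this expression against $\alpha_j'P$ tends to zero. Since $2\alpha_j'P\cdot g_j'=P\cdot\nabla(\alpha_j')^2$, it follows that

$$\int2\alpha_j'\,a\cdot\Theta_jP\to-\int\operatorname{div}P\,d\rho. \tag{22}$$

Let $S_\pm(x)\in T$ attain the maxima in (12). Expansion about $S_\pm$ gives continuous fields $Y_\pm\perp T$ such that, for all $s\in\mathbb R$ and $\Theta\in\mathbb M$,

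$$q_\pm(sa,s\nabla a+\Theta)=2s\,a\cdot\Theta P-s^2\mathcal R_\pm(x,P)+s\,Y_\pm:\Theta+q_\pm(0,\Theta-sS_\pm).$$

Insert this into the second term on the right of (21). By (22) and (20), the first two summands contribute $-\int(\operatorname{div}P+\mathcal R)\,d\rho$ in the limit. The third contributes nothing, by (20) and (H2). The fourth has a non-negative lower limit, by Lemma 9 applied to the admissible sequence $\Theta_j-\alpha_j'\sum\chi_j^\pm S_\pm$. Taking the supremum over $P$ proves the main inequality.

Finally let $w=0$ and $\rho=0$. Then $w_j\to0$ in $L^2$ and $\Xi_\pm\in T$. By Lemmas 2(ii) and 9, the expression (21) is at least

$$c_0\Big(\int\sum\theta_\pm|\Xi_\pm|^2+\|\Theta_j\|^2\Big)-o(1)=c_0\|\tilde\Xi_j\|^2-o(1).$$

Since $\|\tilde\Xi_j\|^2+t_j^{-2}\int_{B_j}V(d_j)\to1$, the last assertion follows from (19). □

The next lemma shows that, under (4), the second variation detects every defect measure. The choice of an almost dilation invariant kernel is related to the anisotropic smoothing of Ref. [24].

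**Lemma 11.** *Let (4) hold, let $\kappa\le\Lambda(\Omega')$ be real, and let $\rho$ be carried by $U_0\cap\overline\Omega$. Then $I(\rho)\ge\kappa\rho(\overline\Omega)$.*

**Proof.** Assume $I(\rho)<\infty$. The function $\mathcal R(x,\cdot)$ is a quadratic polynomial on $m^\perp$ with a positive definite leading part. By Lagrange duality, for horizontal $g$,

$$q^*(x;g):=\max_{P\perp m}\{2P\cdot g-\mathcal R(x,P)\}=\min_{b\perp a}q(x;a,\nabla a+a\otimes g+b\otimes m).$$

Finiteness of $I(\rho)$ implies that $P\mapsto\int\operatorname{div}P\,d\rho$ is bounded on horizontal fields in the norm of $L^2(\rho)$. So there is a horizontal $g\in L^2(\rho)$ with $-\int\operatorname{div}P\,d\rho=2\int P\cdot g\,d\rho$. By density, $I(\rho)=\int q^*(x;g)\,d\rho$.

*Step 1: smoothing.* Let $\Psi_\tau$ be the flow of $m$. Choose $\zeta\in C_c^\infty(-2,-1)$ with $\int\zeta^2=1$, and put, for $\tau>0$ and large $i$,

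$$\eta_i(\tau):=\frac1{i\tau}\,\zeta^2\Big(\frac{\log\tau}i\Big),\qquad\rho_i:=\int(\Psi_\tau)_\#\rho\ \eta_i(\tau)\,d\tau .$$

The probability density $\eta_i$ is supported in $(e^{-2i},e^{-i})$, so $\rho_i\to\rho$ weakly*. Moreover $\int|(\tau\eta_i)'|^2/\eta_i\le Ci^{-2}$.

For a smooth field $X$ put $\tilde X(\tau,x):=X(\Psi_\tau x)$. Then $\partial_\tau\tilde X=(m\cdot\nabla)\tilde X$. If $X$ is horizontal, then

$$(\nabla\Psi_\tau)^{-1}\tilde X=Y_\tau+\tau(e\cdot\tilde X)m .$$

Here $Y_\tau$ is horizontal, $|Y_\tau|\le(1+C\tau)|\tilde X|$, and $e(\tau,x)$ is smooth and independent of $X$. The change of variables in the divergence gives

$$(\operatorname{div}X)\circ\Psi_\tau=\operatorname{div}Y_\tau+\tau\,\partial_\tau(e\cdot\tilde X)+O(\tau|\tilde X|).$$

Integrate against $\eta_i\,d\tau\,d\rho$, and integrate by parts in $\tau$. We obtain, uniformly in horizontal $X$,

$$\Big|\int\operatorname{div}X\,d\rho_i\Big|\le2\big(\|g\|_{L^2(\rho)}+o(1)\big)\|X\|_{L^2(\rho_i)}.$$

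For $X=\varphi m$ we have $(\operatorname{div}X)\circ\Psi_\tau=\partial_\tau(\varphi\circ\Psi_\tau)+O(|\tilde X|)$. So the same bound holds for such fields, with a constant depending on $i$.

Consequently $\nabla\rho_i$ has a density in $L^2(\rho_i)$ with respect to $\rho_i$. This means that $\rho_i=\beta_i^2dx$ with $\beta_i\in H^1$, and the bound above gives $\limsup\|\nabla'\beta_i\|\le\|g\|_{L^2(\rho)}$. For smooth horizontal $\tilde g$ we have

$$2\int\beta_i\,\tilde g\cdot\nabla\beta_i=-\int\operatorname{div}\tilde g\,d\rho_i\to2\int\tilde g\cdot g\,d\rho .$$

Fix such a field $\tilde g$. Then

$$\beta_i^2dx\to\rho,\qquad\limsup_i\|\nabla'\beta_i-\beta_i\tilde g\|\le\|g-\tilde g\|_{L^2(\rho)}. \tag{23}$$

*Step 2: (23) can be achieved with $\beta_i\rightharpoonup0$.* If $|U_0|=0$, the measures of the supports of the $\beta_i$ tend to zero, and nothing has to be changed.

Otherwise $m^\perp$ defines a transversely oriented foliation with no closed transversal. A leaf then meets a foliated box in at most one plaque (cf. Ref. [18]). Cover $U$ by a sequence of such boxes. Let $f(x)$ be the transversal coordinate of the leaf through $x$ in the first box that this leaf meets. The function $f$ is Borel and constant on leaves. On each of countably many Borel sets it agrees with a submersion, so preimages of null sets are null.

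By the Riemann–Lebesgue lemma, the functions $c_l:=\sqrt2\cos(lf)$ satisfy $c_l\to0$ and $c_l^2\to1$ weakly* in $L^\infty$. Moreover $\nabla'(c_l\beta_i)=c_l\nabla'\beta_i$. Replace $\beta_i$ by $c_{l_i}\beta_i$, with $l_i\to\infty$ fast enough.

*Step 3: test functions.* The sequence $\beta_i$ is now characteristic. Let the smooth field $b(x)$ attain the minimum that defines $q^*(x;\tilde g)$. By (H3), there are $\phi_i\to0$ with $\nabla\phi_i-\beta_ib\otimes m\to0$ in $L^2$. Then $\beta_ia+\phi_i\in\mathcal W$. If $\|g-\tilde g\|_{L^2(\rho)}\le1$, then (23) gives

$$\kappa\rho(\overline\Omega)\le\limsup_iQ(\beta_ia+\phi_i)\le\int q^*(x;\tilde g)\,d\rho+C\|g-\tilde g\|_{L^2(\rho)},$$

with $C$ independent of $\tilde g$. Let $\tilde g\to g$ in $L^2(\rho)$. □

**Proof of Theorem 4.** The upper bound in (i) is Theorem 3. Let $\kappa_1$ be the lower bound asserted in (i) or (ii), which we may assume finite, and let $\kappa<\kappa_1$. By the approximation described in Section 1, it suffices to prove (3) for $\nu=\delta_{\nabla u}$. If this fails, there are $v_j\in W_0^{1,p}(\Omega;\mathbb R^N)$ with $\|v_j\|_\infty\to0$ and

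$$\int_\Omega G(x,v_j,\nabla v_j)<\kappa\|v_j\|^2+\frac1j\int V(d_j). \tag{24}$$

This sequence is small. To see this, apply Lemma 6 with $f=v_j$ to a partition of unity of mesh $r$, and use (13). Since $\|v_j\|_\infty\to0$, inequality (24) gives

$$\big(c_0-C/M-C\omega(r)-o(1)\big)\int V(d_j)\le C\omega(r)+o(1).$$

Fix $M$ large, and let $j\to\infty$ and then $r\to0$.

Take $w$ and $\rho$ from Lemma 10. Then $Q(w)\ge\kappa_1\|w\|^2$. Also $I(\rho)\ge\kappa_1\rho(\overline\Omega)$, by Lemma 11 in case (i) and by the definition of $I$ in case (ii). Dividing (24) by $t_j^2$ yields

$$\kappa_1\big(\|w\|^2+\rho(\overline\Omega)\big)\le\liminf_jt_j^{-2}\int_\Omega G\le\kappa\big(\|w\|^2+\rho(\overline\Omega)\big).$$

Hence $w=0$ and $\rho=0$. The last assertion of Lemma 10 now gives $c_0\le0$, a contradiction.

Suppose that (iii) fails at $x_0$, and choose $\Omega\ni x_0$. Then there are pairs which are feasible on $\Omega$, coincide with $(\bar u,\bar\nu)$ outside $B(x_0,1/j)$, and violate (3) with $\kappa=1$ and $c=r=1/j$. Replace each pair by a sufficiently late member of a generating sequence. We obtain (24) with $\kappa=1$, and the $L^2$ norm of $v_j$ outside $B(x_0,1/j)$ is $o(t_j)$.

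As before, $v_j$ is small. Now $w=0$, and $\rho$ is a multiple of $\delta_{x_0}$. A horizontal field vanishing at $x_0$ can have any divergence there, so $I(\delta_{x_0})=\infty$. Thus $\rho=0$, and the same contradiction follows. □

## 5. Examples

**Example 12.** The data are $n=N=3$, $p=2$, $\bar u=0$, arbitrary smooth $\theta_\pm$ and $\ell$, and smooth rotation fields $O_1,O_2$. Put $a:=O_1^Te_2$, $m:=O_2e_1$ and

$$F(x,s)=d(x,s)^2+\mu F_0(O_1sO_2),\qquad\mu>0,$$

$$F_0(s)=s_{11}^2+s_{22}^2+s_{33}^2-2(s_{11}s_{22}+s_{22}s_{33}+s_{33}s_{11})+s_{12}^2+s_{23}^2+s_{31}^2 .$$

This example shows that Theorem 4 applies where pointwise maximum principles do not. The form $F_0$ is quasiconvex and not polyconvex (cf. Ref. [25]). It does not depend on $s_{21}$. Hence (5) holds with $\lambda=0$, and (6) holds with $2c_0=1$. By Theorem 4(iii), the laminate is a local minimizer with quadratic growth on small balls, for every $\mu$ and all rotation fields. For large $\mu$, however, the polyconvex envelope of $F(x,\cdot)$ is negative at $0$. So no combination of minors supports $F$ at both atoms.

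**Example 13.** The data are $N=p=2$, $\bar u=0$, unit vectors $a_1,a_2,a_3\in\mathbb R^2$ with sum zero, and

$$F(u,s)=\min_i|s-a_i\otimes e_n|^2+\mu u_1^2s_{2n},\qquad\bar\nu=\tfrac13\sum_i\delta_{a_i\otimes e_n}.$$

This example shows that Corollary 5 fails for three atoms, even with a constant normal. The analogues of (5) and (6) hold. Every feasible pair with $u=tw$, where $w\in C_c^\infty(\Omega;\mathbb R^2)$ is fixed, has energy at least $t^2\|\nabla'w\|^2-O(t^3)$. So the second variation is at least $c\|w\|^2$, whatever $\mu$ is.

Take $0\le\psi\le1$ in $C_c^\infty(\Omega)$, $\psi\ne0$, and put

$$u=\varepsilon\psi(x)\,b(x_n/\varepsilon),\qquad b(z)=\tfrac1{10}(\cos z,-\sin2z).$$

For small $\varepsilon$, $\partial_nu$ lies in the triangle with vertices $a_i$. So $\nabla u$ is the barycentre of a measure on the pairwise rank-one connected matrices $\nabla'u+a_i\otimes e_n$, and this pair is feasible (cf. Ref. [17]). Its energy is

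$$\varepsilon^2\Big(\frac1{100}\int|\nabla'\psi|^2-\frac\mu{2000}\int\psi^3\Big)+o(\varepsilon^2).$$

This is negative for large $\mu$, while $u\to0$ uniformly. The mechanism is the third order term known from singular optimal control (cf. Ref. [14]). For two atoms it is excluded by Step 1 of the proof of Lemma 10.

**Example 14.** The data, in the scalar setting of Ref. [2], are $\Omega=(0,1)$, $\bar u=0$, $\bar\nu=\frac12(\delta_{-1}+\delta_1)$ and

$$F(x,u,s)=(s^2-1)^2+u^2+4xus .$$

This example shows that the mixed derivatives, which enter $Q$ through Lemma 1, cannot be left out. The Euler–Lagrange equation and the maximum principle hold with $\lambda=0$, and $F_{uu}=2$. So the hypotheses of Ref. [2, Theorem 10] are satisfied. Let $u$ vanish at the endpoints, let $|u'|\le1$, and let $\nu_x$ be the measure on $\{-1,1\}$ with barycentre $u'(x)$. Then

$$\bar\Phi(u,\nu)=\int_0^1\big[u^2+2x(u^2)'\big]\,dx=-\int_0^1u^2\,dx .$$

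Hence $(\bar u,\bar\nu)$ is not a local minimizer in the sense of that theorem.
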